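# A Counting Proof That a Corrected ConstrainedDDV Halts in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

ConstrainedDDV (Taleghan and Dietterich, 2018) samples a simulator adaptively to find a stationary deterministic policy for a discounted Markov Decision Process (MDP) with one risk constraint. Its main theorem asserts polynomial sample size and computation time. We give a short counting proof of this theorem after one correction to the algorithm: the search for the lower Lagrange multiplier must stop at the upper one. Without a correction, the algorithm can run forever. The proof covers the multinomial and empirical Bernstein implementations specified below. It uses no probability and no structure of Lagrangian optima, and its bound holds on every run. With multinomial intervals and one more test before stopping, we also prove a relaxed form of the accompanying PAC guarantee. We show that no algorithm meets the unrelaxed form.

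## Introduction

A manager facing an invasive species wants an economical policy that keeps the risk of extinction small. Constrained MDPs (C-MDPs) express this goal (Altman, 1999). When the dynamics are available only through an expensive simulator, the planner must also limit its number of samples, as in the PAC-RL model of Fiechter (1994).

Taleghan and Dietterich (2018), hereafter TD, proposed ConstrainedDDV for this problem. It combines a search over Lagrange multipliers with the DDV exploration rule (Dietterich, Alkaee Taleghan, and Crowley, 2013; Taleghan et al., 2015). Their Theorem 1 states that its sample size and computation time are polynomial. That theorem follows seven claims about dominance, monotonicity, the location of the optimal multiplier, and termination. The proofs are in supplementary materials that we have not seen, so our comparison is with the published chain of claims. We know of no other proof.

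Later work obtains much better sample bounds by sampling uniformly and allowing randomized policies (HasanzadeZonuzy et al., 2021; Vaswani, Yang, and Szepesvári, 2022). Chang (2016) returns deterministic policies but enumerates the policy class. These results do not bound the stopping time of ConstrainedDDV.

Our proof rests on two observations. Until the algorithm stops, the policy it explores has a wide confidence interval. On such a policy, DDV selects a state-action pair that has few samples. This can happen only polynomially often. Counting arguments of this kind go back to Fiechter (1994) and Kearns and Singh (2002). Occupancy-weighted bounds on interval width underlie DDV itself and the analysis of Kaufmann et al. (2021). Our contribution is to show that these ideas suffice here, with none of TD's seven claims.

Two qualifications are needed. First, the printed algorithm need not halt, because its two multipliers can pass each other while it waits for them to be equal. We prove the full complexity statement after correcting one search range. Second, TD also assert a PAC property that cannot hold as defined. We prove a weaker version, which requires an additional stopping test.

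The next two sections fix notation and specify the algorithm. We then state the results and give three counterexamples that explain these qualifications. The proofs of the claims and theorems follow the conclusion.

## Problem Definition and Notation

A C-MDP has finite state and action sets $S$ and $A$, a start state $s_0$, unknown transition probabilities $P$, and a discount factor $\gamma\in(0,1)$. The reward $R_R(s,a)$ and the risk $R_C(s,a)$ are deterministic and lie in $[0,R_{max}]$. A simulator call at $(s,a)$ returns both numbers and an independent draw from $P(\cdot|s,a)$. Put $H=1/(1-\gamma)$ and $V_{max}=HR_{max}$. Simulator calls and real arithmetic operations, including square roots, have unit cost.

All policies are stationary and deterministic. For $X\in\{R,C\}$, let $V_X^\pi$ be the expected discounted sum of $R_X$ from $s_0$. A policy is *$t$-feasible* if $V_C^\pi\le t$.

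Let $N(s,a)$ count the calls at $(s,a)$, and let $\hat P$ be the empirical transition function. Write $\hat P_\pi$ for its transition matrix under $\pi$ and $\hat V_X^\pi$ for the resulting values. The empirical occupancy measure

$$\hat\mu^\pi(s)=\sum_{t\ge0}(\gamma\hat P_\pi)^t(s_0,s)$$

has total mass $H$.

**Definition 1** *For $\lambda\in[0,1]$, let $L_\lambda(\pi)=\lambda V_R^\pi-(1-\lambda)V_C^\pi$. A policy $\pi$ is $e$-optimal for $\lambda$ if $L_\lambda(\pi)\ge L_\lambda(\sigma)-e$ for every policy $\sigma$. It is optimal for $\lambda$ if this holds with $e=0$.*

For integer $1/\eta$, let $\Lambda_\eta=\{0,\eta,\dots,1\}$. Let $\Pi_{\mathcal L,\eta}$ contain the policies that are optimal for some $\lambda\in\Lambda_\eta$.

### PAC-RL for Constrained MDPs

Fix a threshold $\tau\in(0,1]$, tolerances $\epsilon,\nu>0$, and a failure probability $\delta\in(0,1)$. We restate TD's Definition 6.

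**Definition 2** *A polynomial-time algorithm is Lagrangian-PAC-Safe-RL if its answer is correct with probability at least $1-\delta$, in the following sense. The answer Fail is correct if $\Pi_{\mathcal L,\eta}$ has no $(\tau+\nu)$-feasible member. A policy $\pi$ is correct if $\pi\in\Pi_{\mathcal L,\eta}$ and*

*(a) $V_C^\pi<\tau+\nu$;*

*(b) $V_R^\pi\ge V_R^\sigma-\epsilon$ for every $(\tau-\nu)$-feasible $\sigma\in\Pi_{\mathcal L,\eta}$.*

### Extended Value Iteration

For each $\lambda$, the algorithm needs an optimistic policy $\pi_\lambda$ and bounds $\underline V_X^{\pi_\lambda},\overline V_X^{\pi_\lambda}$ on its two values. TD describe these subroutines in outline, so we specify two implementations. Each has a confidence parameter $\ell\ge1$, which is TD's $\ln(3/\delta_0)$, and a scale $K$. Fix a working precision

$$0<w\le\min(\epsilon,\nu,1), \tag{1}$$

and define

$$\rho(\pi)=\sum_s\hat\mu^\pi(s)\frac{K}{\sqrt{N(s,\pi(s))}}.$$

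**The Multinomial Method:** Put $K=\gamma V_{max}\sqrt{|S|+\ell}$ and use the exploration bonus $K/\sqrt{N}$, in the manner of Strehl and Littman (2008). The bounds are $\hat V_X^\pi\pm\rho(\pi)$. The policy $\pi_\lambda$ solves the empirical MDP with reward $\lambda R_R-(1-\lambda)R_C+K/\sqrt N$.

**The Empirical Bernstein Method:** Use the bonus from TD's Equation 4,

$$\sqrt{\frac{2\ell\,\mathrm{Var}}{N}}+\frac{3\gamma V_{max}\ell}{N},$$

where $\mathrm{Var}$ is the empirical variance of the current discounted successor values. To evaluate a policy, start the upper values at $V_{max}$ and the lower values at $0$. Each sweep performs an empirical Bellman backup, adds or subtracts the bonus, and truncates to $[0,V_{max}]$. Perform $T$ sweeps, where $T$ is the least positive integer with $\gamma^TV_{max}\le w/2$.

The policy $\pi_\lambda$ is greedy after $T$ upper sweeps that maximize over actions, using the Lagrangian reward shifted into $[0,R_{max}]$. For this method put $K=6\gamma V_{max}\ell$.

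In both methods, every bonus has the form

$$\frac u{\sqrt N}+\frac vN,\qquad u,v\ge0,\qquad \frac K2\le u+v\le K. \tag{2}$$

In the first, $(u,v)=(K,0)$. In the second, $u\le\gamma V_{max}\sqrt{2\ell}\le v=K/2$.

**Definition 3** *A policy is narrow if $\overline V_X^\pi-\underline V_X^\pi\le w$ for both $X=R$ and $X=C$. Otherwise it is wide.*

## Algorithm

DDV weighs the benefit of one more sample by occupancy. On a policy $\pi$, we take the score of the pair $(s,\pi(s))$ to be $\hat\mu^\pi(s)d(s)$. Here $d(s)$ is the decrease in its bonus when $N$ becomes $N+1$ with $u$ and $v$ held fixed. In the Bernstein method, any of the variance estimates may be used, or the resulting decreases may be averaged.

A minibatch consists of $B$ calls. The first goes to a pair of highest score. The others may follow DDV or any other polynomial-time rule.

Following TD, put $\tau_-=\max(0,\tau-\nu)$ and $\tau_+=\min(1,\tau+\nu)$. Then $\tau_+-\tau_-\ge\min(\nu,1)\ge w$.

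**Algorithm 1: ConstrainedDDV, corrected**

1. Call the simulator once at each pair. Then repeat lines 2–7.
2. Compute $\pi_\lambda$ and its bounds for every $\lambda\in\Lambda_\eta$.
3. If $\underline V_C^{\pi_0}\ge\tau-\nu$, **return** Fail.
4. Let $\overline\lambda$ be the largest $\lambda\in\Lambda_\eta$ with $\underline V_C^{\pi_\lambda}\le\tau_-$.
5. Let $\underline\lambda$ be the largest $\lambda\in\Lambda_\eta\cap[0,\overline\lambda]$ with $\overline V_C^{\pi_\lambda}\le\tau_+$, or $-\infty$ if there is none.
6. If $\underline\lambda=\overline\lambda$ and $\overline V_R^{\pi_{\overline\lambda}}-\underline V_R^{\pi_{\underline\lambda}}\le\epsilon$, **return** $\pi_{\underline\lambda}$.
7. Draw a DDV minibatch on $\pi_{\overline\lambda}$.

The correction is in line 5, where TD search $[0,1]$. It has no effect until their search would give $\underline\lambda>\overline\lambda$. Our bound therefore also holds for the uncorrected algorithm on every run in which the multipliers never cross.

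The other differences are conventions. Line 1 ensures that the bonuses are defined. We compute the multipliers from their definitions by scanning the grid. The search in line 4 succeeds because line 3 did not return. TD disable line 3 once $\pi_0$ is certified feasible. Our proofs allow this too, provided that an empty search in line 4 returns Fail.

For the PAC guarantee only, we add the following test.

**The guard:** Before returning in line 6, examine $\pi_{\overline\lambda}$ and, if $\overline\lambda<1$, also $\pi_{\overline\lambda+\eta}$. If one of them is wide, draw a DDV minibatch on it and go back to line 2.

## Correctness and Polynomial Running Time

The running time analysis needs one claim. Define

$$x=\frac{4|S|HK}{w},\qquad m=4x^3,\qquad n_{max}=|S||A|(1+Bm).$$

**Claim 1** *With either interval method, a DDV minibatch on a wide policy begins at a pair with $N(s,a)<m$.*

**Theorem 1** *Use either interval method, any $\ell\ge1$, and any $w$ satisfying (1). On every run, Algorithm 1, with or without the guard, halts after at most $n_{max}$ simulator calls. Its computation time is polynomial in $|S|$, $|A|$, $H$, $R_{max}$, $1/w$, $1/\eta$, $\ell$, and $B$.*

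The parameter $\delta$ enters only through $\ell$. To allow a union bound over all pairs and sample counts, take the least positive integer $\ell$ with

$$3|S||A|\,n_{max}\,e^{-\ell}\le\delta. \tag{3}$$

As a function of $\ell$, we have $n_{max}(\ell)\le\ell^3n_{max}(1)$. Hence this choice satisfies $\ell=O(\log(3|S||A|n_{max}(1)/\delta))$. With this $\ell$ and $w=\min(\epsilon,\nu,1)$, Theorem 1 is TD's main theorem for the corrected algorithm.

Two further claims control the quality of the answer.

**Claim 2** *Use the multinomial method with $\ell$ satisfying (3). With probability at least $1-\delta$, the following hold throughout the run, for all policies $\sigma$, both $X$, and all $\lambda\in\Lambda_\eta$:*

$$\underline V_X^\sigma\le V_X^\sigma\le\overline V_X^\sigma,\qquad L_\lambda(\sigma)\le\lambda\overline V_R^{\pi_\lambda}-(1-\lambda)\underline V_C^{\pi_\lambda}. \tag{4}$$

*In particular, a narrow $\pi_\lambda$ is $w$-optimal for $\lambda$.*

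**Claim 3** *Let $0\le\alpha<\beta\le1$. If $\sigma$ is $e$-optimal for $\alpha$ and $\sigma'$ is $e'$-optimal for $\beta$, then $V_X^\sigma-V_X^{\sigma'}\le(e+e')/(\beta-\alpha)$ for both $X$.*

Put $\kappa=\min(\epsilon,\nu/2,1)$. Choose a step $h>0$ such that $1/h$ is an integer and $h\le\min(1/2,\kappa/(4V_{max}))$. Let $\lambda^*$ be the supremum of the multipliers that have a $(\tau-\nu)$-feasible optimal policy, with $\lambda^*=-\infty$ if there are none.

**Theorem 2** *Run Algorithm 1 with the guard and the multinomial method. Replace $\eta$ by $h$ and $\nu$ by $\nu/2$, set $w=h\kappa$, and choose $\ell$ by (3). Then the bounds of Theorem 1 apply, and with probability at least $1-\delta$:*

1. *If the answer is Fail, no policy is $(\tau-\nu)$-feasible.*
2. *A returned policy $\pi$ has $V_C^\pi<\tau+\nu$ and is $w$-optimal for $\overline\lambda$.*
3. *A returned policy $\pi$ has $V_R^\pi\ge V_R^\sigma-\epsilon$ for every $(\tau-\nu)$-feasible $\sigma$ that is optimal for some $\alpha\in\{0,1\}\cup[0,\lambda^*-3h]$.*

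Thus clause (b) of Definition 2 holds unless an interior point of $\Lambda_\eta$ lies in $(\lambda^*-3h,\lambda^*]$. This window can be shortened at a cost polynomial in $1/h$.

Theorem 2 falls short of Definition 2 in three ways. The Fail threshold is $\tau-\nu$, as it is in TD's pseudocode. Membership in $\Pi_{\mathcal L,\eta}$ is replaced by approximate optimality on the grid $\Lambda_h$. Clause (b) has an exceptional window. The next section shows that the first two requirements must be relaxed in some way, and that the third must be unless $\mathrm{NP}=\mathrm{RP}$.

## Examples

**The uncorrected algorithm can run forever.** Take one state and three actions $a,b,c$, with $(R_R,R_C)$ equal to $(0,0)$, $(0.8,0.4)$, and $(1,0.7)$. Let $\tau=1/2$, $\nu=1/4$, and $\eta=1/2$. As $\gamma\to0$, the $\ell$ of (3) stays bounded and $K\to0$. Every bound then tends to the corresponding one-step value, uniformly in the counts.

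For small $\gamma$, every iteration therefore has $\pi_0=a$, $\pi_{1/2}=b$, and $\pi_1=c$. Line 3 never returns, line 4 gives $\overline\lambda=0$, and the uncorrected line 5 gives $\underline\lambda=1$. The equality test never succeeds. One passage of TD can be read as placing $\overline\lambda$ at the first policy beyond the threshold. That reading gives $\overline\lambda=1/2$, and the test still fails.

**Exact membership and the exact Fail threshold are unattainable.** Let $\gamma=1/2$, with zero reward and risk at $s_0$. An action at $s_0$ leads with probability $p$ to an absorbing state with $(R_R,R_C)=(0,1)$. Otherwise it leads to an absorbing state with $(1,0)$. Then $V_C=p$ and $L_\lambda=\lambda-p$.

With one action, $p=1/2\pm\zeta$, and $\tau=\nu=1/4$, the sign decides whether Definition 2 requires a policy or Fail. With a second action having $p=1/2$, and with $\tau=1$, the sign decides which action is used by the policies in $\Pi_{\mathcal L,\eta}$.

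In either case, the first $n$ calls under the two signs can be coupled to agree with probability at least $1-2n\zeta$. Letting $\zeta\to0$ shows that no sample bound independent of $\zeta$ suffices when $\delta<1/4$.

**Clause (b) is NP-hard without an exception.** We adapt the reduction of Feinberg (2000). Take a directed graph on $n\ge3$ vertices, each with an outgoing edge. States are vertices and actions follow edges. Put $\gamma=1-1/n$, and let $R_R=R_C$ equal $1/2$ at $s_0$ and $0$ elsewhere. Since $L_{1/2}\equiv0$, every policy lies in $\Pi_{\mathcal L,1/2}$.

A policy that never returns to $s_0$ has value $1/2$. Any other policy follows a simple cycle of some length $k\le n$ and has value $v_k=1/(2(1-\gamma^k))$, which decreases in $k$. From $1/4\le\gamma^n\le1/e$ we get $2/3\le v_n<0.8$ and $v_{n-1}-v_n>1/(8n)$.

Set $\nu=1/(16n)$, $\tau=v_n+\nu$, and $\epsilon=1/10$. If the graph has a Hamiltonian cycle, that cycle is $(\tau-\nu)$-feasible, so even the relaxed Fail answer is wrong. Clause (a) excludes shorter cycles, and clause (b) excludes policies that never return. A correct output is therefore a Hamiltonian cycle, and a polynomial-time algorithm would give $\mathrm{NP}=\mathrm{RP}$.

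## Conclusion

Once its multipliers are prevented from crossing, ConstrainedDDV halts in polynomial time because each minibatch increases a small sample count. The argument does not need the confidence intervals to be valid. Validity matters only for the quality of the answer, which we have analyzed for the guarded algorithm with multinomial intervals. We make no such claim for the Bernstein intervals or the unguarded algorithm, and we have not optimized the polynomial.

## Supplementary Materials

### Proof of Claim 1

We first show that a wide policy has $\rho(\pi)>w/4$. In the multinomial method this is immediate, because both widths equal $2\rho(\pi)$.

In the Bernstein method, let $D_t$ be the vector of upper minus lower values after $t$ sweeps. Write $N_s=N(s,\pi(s))$ and $b(s)=K/\sqrt{N_s}$. Each bonus is at most $b(s)$ by (2), and truncation preserves order and does not increase differences. Hence $0\le D_{t+1}\le\gamma\hat P_\pi D_t+2b$. Unrolling gives

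$$D_T(s_0)\le\gamma^TV_{max}+2\rho(\pi)\le w/2+2\rho(\pi),$$

so again a wide policy has $\rho(\pi)>w/4$.

Some term of $\rho(\pi)$ therefore exceeds $w/(4|S|)$. For that state $s$, the number $p=\hat\mu^\pi(s)/H\le1$ satisfies $p/\sqrt{N_s}>1/x$. Consequently $x>1$ and

$$\frac p{N_s^2}\ge\Big(\frac p{\sqrt{N_s}}\Big)^4>x^{-4}.$$

For $N\ge1$, both

$$\frac1{\sqrt N}-\frac1{\sqrt{N+1}}=\frac1{\sqrt{N(N+1)}\,(\sqrt N+\sqrt{N+1})}\qquad\text{and}\qquad\frac1N-\frac1{N+1}$$

lie between $1/(4N^2)$ and $N^{-3/2}$. By (2), a pair with count $N$ thus has $K/(8N^2)\le d\le KN^{-3/2}$.

It follows that the score of $(s,\pi(s))$ exceeds $HK/(8x^4)$. If the selected pair has count $n$, its score is at most $HKn^{-3/2}$. Since its score is the highest, $n^{3/2}<8x^4$. Hence $n<4x^{8/3}\le m$. ∎

### Proof of Theorem 1

Suppose that $\pi=\pi_{\overline\lambda}$ is narrow. Then

$$\overline V_C^\pi\le\underline V_C^\pi+w\le\tau_-+w\le\tau_+,$$

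so line 5 gives $\underline\lambda=\overline\lambda$. Also $\overline V_R^\pi-\underline V_R^\pi\le w\le\epsilon$, so the test in line 6 succeeds. Thus line 7 explores only wide policies. The guard does the same by definition.

By Claim 1, every minibatch increases a count that lies in $[1,m)$. There are $|S||A|$ counts, so there are at most $|S||A|m$ minibatches and at most $n_{max}$ calls.

Each iteration treats $1+1/\eta$ multipliers. In the Bernstein method, each multiplier takes $O(T)=O(H\log(2+V_{max}/w))$ sweeps. In the multinomial method, each requires solving one discounted MDP and evaluating its policy. Policy iteration does this in a number of operations polynomial in $|S|$, $|A|$, and $H$, for arbitrary rewards (Ye, 2011). Finally, $\hat\mu^\pi$ is the solution of one linear system of order $|S|$. Each iteration therefore takes polynomial time. ∎

### Proof of Claim 2

Draw in advance an independent sequence of successors for each pair. By Theorem 1, at most $n_{max}$ entries of each are used.

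The mean of $N$ independent variables in $[0,1]$ exceeds its expectation by more than $t$ with probability at most $e^{-2Nt^2}$ (Hoeffding, 1963). As in Weissman et al. (2003), apply this to the indicator of each subset of $S$, taking $t=\sqrt{(|S|+\ell)/N}$. Over all subsets, pairs, and $N\le n_{max}$, the total failure probability is at most

$$2^{|S|}|S||A|\,n_{max}\,e^{-2(|S|+\ell)}\le\delta.$$

Outside this event, each row of $\hat P$ is within total variation distance $t$ of the corresponding row of $P$. Hence $\gamma|(\hat P-P)f|\le K/\sqrt N$ at every pair, for every $f:S\to[0,V_{max}]$.

Let $f$ and $\hat f$ be the true and empirical value vectors of $\sigma$ for $R_X$. Subtracting their Bellman equations gives the standard simulation identity

$$\hat f-f=(I-\gamma\hat P_\sigma)^{-1}\gamma(\hat P_\sigma-P_\sigma)f.$$

At $s_0$ this yields $|\hat V_X^\sigma-V_X^\sigma|\le\rho(\sigma)$, the first part of (4). The second part follows because $\pi_\lambda$ maximizes

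$$\lambda\hat V_R^\sigma-(1-\lambda)\hat V_C^\sigma+\rho(\sigma)=\lambda\overline V_R^\sigma-(1-\lambda)\underline V_C^\sigma$$

over $\sigma$. If $\pi_\lambda$ is narrow, this maximum is at most $L_\lambda(\pi_\lambda)+w$. ∎

### Proof of Claim 3

This is the classical exchange argument for Lagrange multipliers (cf. Everett, 1963). With $\Delta_X=V_X^\sigma-V_X^{\sigma'}$, the hypotheses give

$$(1-\alpha)\Delta_C-\alpha\Delta_R\le e,\qquad\beta\Delta_R-(1-\beta)\Delta_C\le e'.$$

Adding these with weights $1-\beta$ and $1-\alpha$ gives $(\beta-\alpha)\Delta_R\le e+e'$. Adding them with weights $\beta$ and $\alpha$ gives $(\beta-\alpha)\Delta_C\le e+e'$. ∎

### Proof of Theorem 2

Since $w\le\min(\epsilon,\nu/2,1)$, Theorem 1 and Claim 2 apply. Assume (4). If the answer is Fail, then (4) at $\lambda=0$ gives $V_C^\sigma\ge\underline V_C^{\pi_0}\ge\tau-\nu/2$ for every $\sigma$. This proves part 1.

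Otherwise, write $\lambda=\overline\lambda$ and $\pi=\pi_\lambda$. Line 5 gives $V_C^\pi\le\tau+\nu/2$. The guard makes $\pi$ narrow, hence $w$-optimal for $\lambda$. This proves part 2.

If $\lambda<1$, the guard also makes $\pi^+=\pi_{\lambda+h}$ a $w$-optimal policy for $\lambda+h$. Maximality in line 4 gives

$$V_C^{\pi^+}>\tau-\nu/2. \tag{5}$$

By Claim 3, a policy optimal for some $\beta\ge\lambda+2h$ has risk at least $V_C^{\pi^+}-w/h>\tau-\nu$. So every multiplier with a $(\tau-\nu)$-feasible optimal policy is less than $\lambda+2h$. This conclusion is trivial when $\lambda=1$. In particular, $\lambda^*-3h\le\lambda-h$.

Now let $\sigma$ and $\alpha$ be as in part 3. If $\alpha\le\lambda-h$, Claim 3 gives $V_R^\sigma-V_R^\pi\le w/h\le\epsilon$. The only remaining cases are $\alpha=1$ and $\alpha=\lambda=0$.

The difference between the Lagrangian values of two policies is affine in the multiplier, with slope at most $2V_{max}$ in absolute value. Since $w+2hV_{max}\le\kappa$, a policy that is $w$-optimal for one multiplier is $\kappa$-optimal for every multiplier within $h$ of it.

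If $\alpha=1$, then $1<\lambda+2h$, so the grid point $\lambda$ is at least $1-h$. Thus $\pi$ is $\kappa$-optimal for $1$, and $V_R^\pi\ge V_R^\sigma-\epsilon$.

If $\alpha=\lambda=0$, then $\pi^+$ is $\kappa$-optimal for $0$. Thus $V_C^{\pi^+}\le V_C^\sigma+\kappa\le\tau-\nu/2$. This contradicts (5), so this case does not occur. ∎

## References

Altman, E. 1999. *Constrained Markov Decision Processes*. CRC Press.

Chang, H. S. 2016. Sleeping experts and bandits approach to constrained Markov decision processes. *Automatica* 63:182–186.

Dietterich, T. G.; Alkaee Taleghan, M.; and Crowley, M. 2013. PAC optimal planning for invasive species management: Improved exploration for reinforcement learning from simulator-defined MDPs. In *AAAI Conference on Artificial Intelligence*.

Everett, H. 1963. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* 11(3):399–417.

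Feinberg, E. A. 2000. Constrained discounted Markov decision processes and Hamiltonian cycles. *Mathematics of Operations Research* 25(1):130–140.

Fiechter, C.-N. 1994. Efficient reinforcement learning. In *Conference on Computational Learning Theory*, 88–97.

HasanzadeZonuzy, A.; Bura, A.; Kalathil, D.; and Shakkottai, S. 2021. Learning with safety constraints: Sample complexity of reinforcement learning for constrained MDPs. In *AAAI Conference on Artificial Intelligence*. arXiv:2008.00311.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Kaufmann, E.; Ménard, P.; Darwiche Domingues, O.; Jonsson, A.; Leurent, E.; and Valko, M. 2021. Adaptive reward-free exploration. In *Algorithmic Learning Theory*. arXiv:2006.06294.

Kearns, M., and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49:209–232.

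Strehl, A., and Littman, M. 2008. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences* 74(8):1309–1331.

Taleghan, M. A., and Dietterich, T. G. 2018. Efficient exploration for constrained MDPs. In *AAAI Spring Symposium Series*.

Taleghan, M. A.; Dietterich, T. G.; Crowley, M.; Hall, K.; and Albers, H. J. 2015. PAC optimal MDP planning with application to invasive species management. *Journal of Machine Learning Research* 16:3877–3903.

Vaswani, S.; Yang, L. F.; and Szepesvári, C. 2022. Near-optimal sample complexity bounds for constrained MDPs. In *Advances in Neural Information Processing Systems*. arXiv:2206.06270.

Weissman, T.; Ordentlich, E.; Seroussi, G.; Verdú, S.; and Weinberger, M. J. 2003. Inequalities for the L1 deviation of the empirical distribution. Technical report, HP Labs.

Ye, Y. 2011. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research* 36(4):593–603.
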